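\documentclass[10pt,b5paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\CC}{\mathbb C}
\newcommand{\Bin}{\operatorname{Bin}}
\DeclareMathOperator{\lcm}{lcm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Lower bounds for the odd-moment ladder\\ of a biased binomial distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X\sim\Bin(N,p)$, $q=1-p$ and $Y=|X-Np|$. Elezovi\'c reduced the odd moments of $Y$ to
masses and tail probabilities, and showed that the tails drop out when $p=\frac12$. We prove
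the converse for every $p\ne\frac12$ and every odd $m\ge3$. A fixed polynomial relation among
$N$, $\lceil Np\rceil$, $\E Y$ and $\E Y^m$ holds non-trivially for only finitely many $N$. If
hypergeometric terms are admitted as coefficients, it holds non-trivially only on a set of
density zero. We also find the cost of removing the tails. For $p=r/s\ne\frac12$ in lowest
terms, $\E Y^m/\E Y$ has reduced denominator $s^{N+O(N^{2/3})}$, whereas at $p=\frac12$ the
denominator is bounded. For $p\ne\frac12$, the shortest ladder of masses alone, with
coefficients in a fixed finitely generated ring containing $p$ and $1/(pq)$, has depth
asymptotic to $\min(p,q)N$. The proofs rest on a congruence: modulo suitable large primes, the
central tail repeats its own earlier values.
\end{abstract}

\section{Introduction}\label{sec:intro}

For $0<p<1$ and $X\sim\Bin(N,p)$, write $q=1-p$, $\nu=\lceil Np\rceil$ and
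\[
  Y:=|X-Np| .
\]
De~Moivre's identity $\E Y=2\nu q\,b(\nu;N,p)$ gives the first moment of $Y$ as a multiple of
one binomial mass \cite{diaconis_zabell}. For odd $m=2J+1$, Elezovi\'c
\cite[Thm 3.2]{elezovic} obtained the \emph{ladder}
\[
  \E Y^{m}=2\nu q\sum_{i=0}^{J}\kappa_i\,b(\nu;N-i,p)
  +\sum_{i=1}^{J}c_i\bigl[2\Pr\{\Bin(N-i,p)\ge\nu\}-1\bigr]
\]
with polynomial coefficients. He proved that $q-p$ divides each $c_i$, so a fair coin has a
formula of De~Moivre's type at every odd order.

We ask how far this reduction can be improved when the coin is biased. The $J$ tails are easily
merged into one (Section~\ref{sec:one}), so the question concerns the last of them. A different
identity might remove it for some special $p$, or along some infinite set of $N$, or with the
help of other factorials. The usual test for indefinite summation does not settle this, because
the cut $\nu$ is not a free variable. It moves with $N$, and for irrational $p$ its increments
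are not even periodic. In the next three paragraphs $p\ne\frac12$, and $m\ge3$ is odd.

Our first result, in Section~\ref{sec:size}, bounds the size of any formula of De~Moivre's
type. If $p=r/s$ is in lowest terms, then the least positive integer $A$ for which
$A\,\E Y^m$ is an integer multiple of $\E Y$ satisfies
\[
  A=s^{\,N+O(N^{2/3})} .
\]
Simply clearing denominators in the defining sums gives $A\le s^{N+O(\log N)}$. To leading
order in the exponent, therefore, no simplification takes place. For a fair coin $A$ is
bounded.

The second result, in Sections~\ref{sec:algebraic} and~\ref{sec:closed}, covers irrational $p$
and non-linear formulae. For each complex polynomial $\Phi$ and all large $N$,
\[
  \Phi(N,\nu,\E Y,\E Y^m)=0
  \quad\Longrightarrow\quad
  \Phi(N,\nu,\cdot\,,\cdot)\ \text{is the zero polynomial}.
\]
Thus a fixed algebraic formula fails even along an arbitrarily sparse infinite set of $N$. If
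products of exponentials and gamma functions with rational slopes are also admitted, the
formula can hold only on a set of density zero. Both statements come from theorems on partial
binomial sums with a complex parameter and a cut of any slope in $(0,1)$. In those theorems the
only exception is the fair coin cut at a bounded distance from $N/2$, which is the case that
collapses in \cite{elezovic}.

The third result, in Section~\ref{sec:consequences}, concerns longer ladders. Suppose the
coefficients may depend on $N$ in any way, but must lie in a fixed finitely generated ring
containing $p$ and $1/(pq)$. Then $\E Y^m$ is a combination of the masses $b(\nu;N-i,p)$,
$0\le i\le I$, if $I$ is large enough, and the least such depth is
\[
  I=\bigl(\min(p,q)+o(1)\bigr)N .
\]
The same section treats approximate formulae. For $p=r/s$ and $N$ in a residue class modulo
$s$, the best order of approximation to $\E Y^m/\E Y$ by a rational function with denominator
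of degree at most $K$ is $N^{-2K+O(1)}$.

The closest earlier results known to us are those of Petkov\v sek and Wilf
\cite{petkovsek_wilf} and of Nowakowski \cite{nowakowski}. The first classifies the closed
forms, valid identically in the parameter, of unweighted binomial sums with cuts of rational
slope. The second shows that a binomial tail with rational $p\ne\frac12$ never equals
$\frac12$. Remarks~\ref{rem:size-lit} and~\ref{rem:closed-lit} make the comparison and identify
the borrowed tools.

We use the notation
\[
  b(k;N,p)=\binom Nkp^kq^{N-k},\qquad
  T(N,k)=2\sum_{i\ge k}b(i;N,p)-1,
\]
together with $b_N=b(\nu;N,p)$, $T_N=T(N,\nu)$ and $\mu_m=\E(X-Np)^m$. Both $b(k;N,p)$ and
$T(N,k)$ lie in $\Z[p]$, and in Sections~\ref{sec:congruence}, \ref{sec:algebraic}
and~\ref{sec:closed} we allow any $p\in\CC\setminus\{0,1\}$. The letter $\ell$ denotes a prime.
We use freely the prime number theorem and the fact that a prime power dividing $\binom Nk$ is
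at most $N$.

\section{One tail is enough}\label{sec:one}

We begin with the upper bound on the number of tails.

\begin{proposition}\label{prop:one}
Let $0<p<1$ and let $m$ be odd. There is a polynomial $g_m\in\Z[p,N,\nu]$ such that
\begin{equation}\label{eq:one}
  \E Y^m=g_m\,\E Y+\mu_m\,T_N .
\end{equation}
Here $\mu_m\in\Z[p,N]$. If $m\ge3$, then $\mu_m$ has the sign of $q-p$ for every $N\ge1$.
\end{proposition}

\begin{proof}
For a polynomial $g$ put $\mathcal Dg(k)=kq\,g(k)-(N-k)p\,g(k+1)$, and abbreviate
$b(k)=b(k;N,p)$. Since $(N-k)p\,b(k)=(k+1)q\,b(k+1)$,
\[
  \mathcal Dg(k)\,b(k)=kq\,g(k)b(k)-(k+1)q\,g(k+1)b(k+1).
\]
The operator $\mathcal D$ takes $k^i$ to a monic polynomial of degree $i+1$ over $\Z[p,N]$.
Hence $(k-Np)^m=c+\mathcal Dg(k)$ with $c\in\Z[p,N]$ and $g\in\Z[p,N,k]$. Summing against
$b(k)$ over all $k$ gives $c=\mu_m$. Summing over $k\ge\nu$ gives
\[
  \E Y^m=2\sum_{k\ge\nu}(k-Np)^mb(k)-\mu_m=2\nu q\,g(\nu)\,b_N+\mu_mT_N ,
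\]
which is \eqref{eq:one} with $g_m=g(\nu)$.

If $p<q$, the central moments $pq\bigl(q^{i-1}+(-1)^ip^{i-1}\bigr)$ of a single trial are
positive for all $i\ge2$. The multinomial expansion then gives $\mu_m>0$ for $m\ge3$.
Exchanging $p$ and $q$ changes the sign of $\mu_m$.
\end{proof}

\begin{remark}
This is the summation method of Diaconis and Zabell \cite{diaconis_zabell}, and
\eqref{eq:one} can also be deduced from the ladder and its sum rule in \cite{elezovic}. We do
not regard it as new. For example, $g_3=(2N-1)pq+(\nu-Np-p)^2$.
\end{remark}

Pascal's rule gives the two step identities
\begin{equation}\label{eq:steps}
\begin{aligned}
  T(N+1,k)-T(N,k)&=2p\,b(k-1;N,p),\\
  T(N+1,k+1)-T(N,k)&=-2q\,b(k;N,p).
\end{aligned}
\end{equation}
Consequently, for each integer vector $v=(n,n')$ with $0\le n'\le n$, there are rational
functions $\beta_v,\rho_v$ of $(N,k)$ such that, when $k$ and $N-k$ are large,
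\begin{equation}\label{eq:shift}
\begin{aligned}
  b(k+n';N+n,p)&=\beta_v\,b(k;N,p),\\
  T(N+n,k+n')&=T(N,k)+\rho_v\,b(k;N,p).
\end{aligned}
\end{equation}
Their denominators are products of factors $k+c$ and $N-k+c$ with $c\in\Z$.

\section{The tail modulo a prime}\label{sec:congruence}

A prime that divides the mass reduces the tail to a tail with far fewer trials.

\begin{lemma}[The congruence]\label{lem:congruence}
Let $N=j\ell+N_0$ and $k=i\ell+k_0$, where $0\le k\le N$ and $0\le N_0<k_0<\ell$. Then
\[
  b(k;N,p)\equiv0,\qquad T(N,k)\equiv T(j,i+1)^{\ell}\pmod{\ell\,\Z[p]} .
\]
\end{lemma}

\begin{proof}
Modulo $\ell$,
\[
  (q+pz)^N\equiv(q^\ell+p^\ell z^\ell)^j\,(q+pz)^{N_0}.
\]
The exponents of $z$ on the right are $c\ell+e$ with $0\le c\le j$ and $0\le e\le N_0$. None of
them equals $k$, and $c\ell+e\ge k$ exactly when $c\ge i+1$. The sum over $e$ contributes
$(q+p)^{N_0}=1$. Hence
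\[
  T(N,k)\equiv2\sum_{c\ge i+1}\binom jcp^{\ell c}q^{\ell(j-c)}-1\equiv T(j,i+1)^\ell .
  \qedhere
\]
\end{proof}

For instance, let $p=\frac13$ and $N=14$, so that $\binom N\nu=2\cdot7\cdot11\cdot13$ and
$T_{14}=234361/3^{14}$. This tail is congruent to $T_1=-\frac13$ modulo $11$ and $13$, and to
$T_2=\frac19$ modulo $7$. The next lemma gives the general pattern.

\begin{lemma}\label{lem:residues}
Let $0<\alpha<1$. For each $j\ge1$ with $j\alpha\notin\Z$, put $t_j=T(j,\lceil j\alpha\rceil)$.
\begin{enumerate}
\item[(i)] For each such $j$ there is $\eta>0$ with the following property. If $k/N$ is close
enough to $\alpha$, then every prime $\ell$ with $j<N/\ell<j+\eta$ satisfies
$b(k;N,p)\equiv0$ and $T(N,k)\equiv t_j^{\,\ell}$ modulo $\ell\,\Z[p]$.
\item[(ii)] Unless $p=\alpha=\frac12$, the numbers $t_j$ take infinitely many values.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(i)} Write $j\alpha=i+\theta$ with $i\in\Z$ and $0<\theta<1$, and take
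$\eta=\frac12\min(\theta,1-\theta)$. If $k/N$ is close enough to $\alpha$, then $k/\ell-i$ lies
in $(\theta-\eta,\theta+2\eta)\subset(\eta,1)$. Thus $N_0<\eta\ell<k_0<\ell$, and
Lemma~\ref{lem:congruence} applies.

\emph{(ii)} If $\alpha\ne\frac12$, there are infinitely many $j$ for which neither $j\alpha$
nor $(j+1)\alpha$ is an integer. For these, \eqref{eq:steps} and Stirling's formula give
\[
  |t_{j+1}-t_j|\asymp j^{-1/2}\lambda^j,\qquad
  \lambda=\Bigl|\frac p\alpha\Bigr|^{\alpha}\Bigl|\frac q{1-\alpha}\Bigr|^{1-\alpha}>0 .
\]
If $\alpha=\frac12$ and $p\ne\frac12$, two applications of \eqref{eq:steps} give
\[
  t_{2i+1}-t_{2i-1}=(p-q)\binom{2i}{i}(pq)^i .
\]
In both cases the differences are non-zero and their moduli tend to $0$ or to $\infty$. A
sequence with finitely many values cannot have such differences.
\end{proof}

\section{The size of a formula without tails}\label{sec:size}

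For rational $p\ne\frac12$, the congruence shows that the numerators of the mass and the tail
have only a small common factor.

\begin{theorem}[Mass and tail are almost coprime]\label{thm:gcd}
Let $p=r/s\in(0,1)$ be in lowest terms, $p\ne\frac12$. There is a constant $C=C(s)$ such that,
for all $1\le k\le N$,
\[
  \gcd\bigl(s^Nb(k;N,p),\,s^NT(N,k)\bigr)\le\exp\bigl(CN^{2/3}\bigr).
\]
\end{theorem}

\begin{proof}
Call this greatest common divisor $G$. We may assume $N^{2/3}\ge s$. Since $1\le k\le N$,
\[
  s^NT(N,k)\equiv-s^N\pmod r,\qquad s^NT(N,k)\equiv s^N\pmod{s-r}.
\]
So $s^NT(N,k)$ is coprime to $r(s-r)$. This has two consequences. First, $G$ divides
$\binom Nk$, because $s^Nb(k;N,p)=\binom Nkr^k(s-r)^{N-k}$. Second, as $r(s-r)>1$, we have
$T(N,k)\ne0$, and this holds for every pair $1\le k\le N$.

The primes $\ell\le N^{2/3}$ contribute to $G$ a factor of at most
$N^{\pi(N^{2/3})}=\exp(O(N^{2/3}))$.

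Now let $\ell>N^{2/3}$ divide $G$. Then $\ell\nmid s$ and $\ell^2\nmid G$. Write $N=j\ell+N_0$
and $k=i\ell+k_0$ with remainders in $[0,\ell)$, so that $i\le j<N^{1/3}<\ell$. Lucas'
congruence $\binom Nk\equiv\binom ji\binom{N_0}{k_0}$ forces $N_0<k_0$, and hence $i<j$. By
Lemma~\ref{lem:congruence}, $\ell$ divides $s^jT(j,i+1)$. This is a non-zero integer of modulus
at most $s^j$. The primes belonging to one pair $(j,i)$ therefore have product at most $s^j$.

For a given $j$, the ratio $k/\ell$ lies in $[jk/N,(j+1)k/N)$, so $i$ has at most two possible
values. The primes $\ell>N^{2/3}$ thus contribute at most
\[
  \prod_{j<N^{1/3}}s^{2j}=s^{O(N^{2/3})} . \qedhere
\]
\end{proof}

\begin{theorem}[Size of the coefficients]\label{thm:size}
Let $p=r/s\in(0,1)$ be in lowest terms and let $m\ge3$ be odd. The reduced denominator of
$\E Y^m/\E Y$ is bounded if $p=\frac12$, and equals
\[
  s^{\,N+O(N^{2/3})}
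\]
if $p\ne\frac12$. The implied constant depends on $p$ and $m$.
\end{theorem}

\begin{proof}
By \eqref{eq:one},
\[
  \frac{\E Y^m}{\E Y}=g_m+\frac{\mu_m}{2\nu q}\cdot\frac{T_N}{b_N},
\]
and $g_m$ has bounded denominator. If $p=\frac12$, the second term vanishes. Otherwise
$\mu_m/(2\nu q)$ is a non-zero rational number whose numerator and denominator are $N^{O(1)}$.
Up to a factor $N^{O(1)}$, the required denominator is then that of $T_N/b_N$, namely
$s^Nb_N/\gcd(s^Nb_N,s^NT_N)$. Now use $b_N\asymp N^{-1/2}$ and Theorem~\ref{thm:gcd}.
\end{proof}

\begin{remark}[Known ingredients]\label{rem:size-lit}
Lemma~\ref{lem:congruence} is the usual proof of Lucas' theorem applied to a partial sum, and
should be regarded as folklore. The non-vanishing of $T(N,k)$ for rational $p\ne\frac12$ is the
theorem of Nowakowski \cite{nowakowski}. The first paragraph of the proof of
Theorem~\ref{thm:gcd} is a form of his rational-root argument. His theorem excludes the single
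value $0$ for $T_N/b_N$. Theorem~\ref{thm:gcd} excludes every rational value with denominator
below $s^{N-C'N^{2/3}}$, for a suitable $C'=C'(p)$.
\end{remark}

\section{Algebraic relations between mass and tail}\label{sec:algebraic}

To use the congruence with complex $p$ and complex coefficients, we specialise to number
fields. For a finitely generated ring $R\subset\CC$, let $\mathfrak a_\ell$ be the ideal of $R$
generated by $\ell$ and all $z^\ell-z$, $z\in R$.

\begin{lemma}[Specialisation]\label{lem:special}
Let $W\in R[x,y]$ and $0<c_1<c_2$. If $N$ is large enough, $0\le k\le N$, and
$W(N,k)\in\mathfrak a_\ell$ for every prime $\ell\in(c_1N,c_2N)$, then $W(N,k)=0$.
\end{lemma}

\begin{proof}
The ring $\Q R$ is a finitely generated $\Q$-algebra and a domain. By the Nullstellensatz, each
of its non-zero elements has non-zero image under some homomorphism into a number field. The
$\Q$-span $V$ of the coefficients of $W$ is finite-dimensional. Hence there are finitely many
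homomorphisms $\phi_i$ of $\Q R$, into one Galois number field $\mathbb K$, whose kernels have
no common non-zero element in $V$. Let $\mathcal O$ be the ring of integers of $\mathbb K$.
Choose an integer $D\ge1$ such that each $D\phi_i$ maps the generators of $R$ and the
coefficients of $W$ into $\mathcal O$.

Suppose $W(N,k)\ne0$. For some $i$, the element $\xi=D\phi_i(W(N,k))$ of $\mathcal O$ is
non-zero. Its norm is a non-zero integer of size $N^{O(1)}$.

If $\ell\nmid D$ splits completely in $\mathbb K$, then
$\mathcal O[1/D]/(\ell)\cong\mathcal O/(\ell)$ is a product of copies of $\mathbb F_\ell$. In
this ring $z^\ell=z$ identically, so $\phi_i(\mathfrak a_\ell)\subset\ell\,\mathcal O[1/D]$.
Every such prime in $(c_1N,c_2N)$ therefore divides the norm of $\xi$. By the prime ideal
theorem there are $\gg N/\log N$ of them, which is impossible for large $N$.
\end{proof}

Let $\Phi\in\CC[x,y,u,w]$. Call $(N,k)$ a \emph{non-trivial solution} for $\Phi$ if
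\[
  \Phi\bigl(N,k,b(k;N,p),T(N,k)\bigr)=0
\]
while $\Phi(N,k,u,w)$ is not the zero polynomial in $u,w$.

\begin{theorem}[Finiteness]\label{thm:finite}
Let $p\in\CC\setminus\{0,1\}$, $\Phi\in\CC[x,y,u,w]$ and $\varepsilon>0$. Consider the
non-trivial solutions with $\varepsilon N\le k\le(1-\varepsilon)N$.
\begin{enumerate}
\item[(i)] If $p\ne\frac12$, there are only finitely many.
\item[(ii)] If $p=\frac12$, then $N-2k$ is bounded on them.
\end{enumerate}
Conversely, if $p=\frac12$, then $T(N,k)/b(k;N,p)$ is a rational function of $k$ on each line
$N-2k=\mathrm{const}$.
\end{theorem}

\begin{proof}
Abbreviate $b=b(k;N,p)$ and $T=T(N,k)$. If (i) or (ii) fails, there is a sequence of
non-trivial solutions with $N\to\infty$ and $k/N\to\alpha\in(0,1)$. When $p=\frac12$ we may
also assume $|N-2k|\to\infty$.

\emph{The case $(p,\alpha)\ne(\frac12,\frac12)$.} Let $R$ be generated by $p$ and the
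coefficients of $\Phi$, and write $\Phi=\sum_e\Phi_e(x,y,w)u^e$. Pass to a subsequence on which
the least $e$ with $\Phi_e(N,k,\cdot)\ne0$ is constant. Dividing the relation by $b^e$ gives
\[
  \Phi_e(N,k,T)\in bR .
\]
Fix $j$ with $j\alpha\notin\Z$. By Lemma~\ref{lem:residues}(i), far enough along the sequence,
$b\equiv0$ and $T\equiv t_j$ modulo $\mathfrak a_\ell$ for all primes
$\ell\in(N/(j+\eta),N/j)$. Hence $\Phi_e(N,k,t_j)\in\mathfrak a_\ell$ for these primes. By
Lemma~\ref{lem:special}, $\Phi_e(N,k,t_j)=0$ from some point of the sequence on.

Lemma~\ref{lem:residues}(ii) lets us apply this to $1+\deg_w\Phi$ distinct values $t_j$. So
$\Phi_e(N,k,\cdot)$ is eventually the zero polynomial, contrary to the choice of $e$.

\emph{The case $p=\alpha=\frac12$: reductions.} Now $b$ and $T$ are rational. Expanding the
coefficients of $\Phi$ in a basis over $\Q$ and passing to a subsequence, we may assume that
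they are integers. The reflection $k\mapsto N-k$ replaces $(b,T)$ by $(b,2b-T)$, so we may also
assume $d:=N-2k>0$. Then $d\to\infty$ and $d=o(N)$. By symmetry $T$ is the sum of the masses at
$k,\dots,N-k$, and therefore
\begin{equation}\label{eq:fair}
  \tau:=\frac Tb=\sum_{c=0}^{d}\tau_c,\qquad
  \tau_c=\frac{(k+d)(k+d-1)\cdots(k+d-c+1)}{(k+1)(k+2)\cdots(k+c)} .
\end{equation}
This identity holds for every $d\ge0$; with the reflection, it proves the converse statement.
We now obtain incompatible bounds on the denominator of $\tau$.

\emph{The denominator is small.} We have $\tau_c=\binom{k+d}c\big/\binom{k+c}c$ and
$\binom{k+c}c\binom{k+d}{d-c}=\binom{k+d}d\binom dc$. So the denominator of $\tau$ divides
$\binom{k+d}d\lcm(1,\dots,d)=e^{o(N)}$. Since $0<\tau\le1/b=e^{o(N)}$, the numerator is
$e^{o(N)}$ as well.

Let $\Phi^*(u,w)$ be the non-zero homogeneous part of least degree of $\Phi(N,k,u,w)$. After
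division by a power of $b$, the relation gives $\Phi^*(1,\tau)\in b\,\Z[b,\tau]$. Each prime in
$(N-k,N]$ divides $\binom Nk$ and does not divide the denominator of $\tau$ or of $b$. It
therefore divides the numerator of $\Phi^*(1,\tau)$. That numerator is at most $e^{o(N)}$ in
modulus, whereas the product of these primes is $e^{N/2+o(N)}$. Hence $\Phi^*(1,\tau)=0$ for
large $N$. By the rational root theorem, the denominator of $\tau$ is $N^{O(1)}$.

\emph{The denominator is large.} Put $d'=\lfloor d/2\rfloor$. Let $\ell>d$ divide $k+i$ exactly
$f\ge1$ times, where $1\le i\le d'$. No other number among $k+1,\dots,k+d$ is divisible by
$\ell$. So $\tau_c$ has $\ell$-adic valuation $-f$ for $i\le c\le d-i$, and valuation $0$
otherwise. As $k\equiv-i\pmod\ell$,
\[
  \sum_{c=i}^{d-i}\frac{\tau_c}{\tau_i}
  \equiv\sum_{c=i}^{d-i}\binom{d-2i}{c-i}=2^{d-2i}\not\equiv0\pmod\ell .
\]
Thus $\tau$ has valuation $-f$. Its denominator is therefore divisible by the part of
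$\binom{k+d'}{d'}$ composed of primes greater than $d$. This part is at least
\[
  (k/d')^{d'}N^{-\pi(d)}=\exp\Bigl(\bigl(\tfrac12+o(1)\bigr)\,d\log\frac Nd\Bigr),
\]
where we used $\pi(d)\log N=O(d)+\pi(d)\log(N/d)$. Since $d\to\infty$ and $d=o(N)$, the right
side exceeds every fixed power of $N$. This is a contradiction.
\end{proof}

\section{Closed forms with other factorials}\label{sec:closed}

Fix $0<\alpha<1$. By a \emph{hypergeometric term} we mean a finite product
\[
  H(N,k)=z_1^{N}z_2^{k}\prod_i\Gamma(a_iN+a_i'k+\gamma_i)^{\pm1},
\]
where $z_1,z_2\in\CC\setminus\{0\}$, $\gamma_i\in\CC$, $a_i,a_i'\in\Q$ and
$a_i+a_i'\alpha>0$. The last condition makes $H$ finite and non-zero when $N$ is large and
$k/N$ is near $\alpha$. The mass $b(k;N,p)$ is an example. A \emph{closed form} is a finite
linear combination of such terms with coefficients in $\CC[N,k]$.

The algebraic step below is of a kind familiar in the theory of summation
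\cite{karr,schneider}. We prove the version we need, which makes no assumption on the elements
fixed by $\sigma$.

\begin{lemma}\label{lem:ostrowski}
Let $\sigma$ be an automorphism of a field $E$ of characteristic zero, and let $E_0$ be a
subfield with $\sigma E_0=E_0$. Let $\mathcal H\subset E^\times$ be a group such that
$\sigma H/H\in E_0$ for all $H\in\mathcal H$. Suppose that $T\in E$ is algebraic over
$E_0(\mathcal H)$, and that $\sigma T-T=\rho b$ with $\rho\in E_0$ and $b\in\mathcal H$. Then
$\sigma(Qb)-Qb=\rho b$ for some $Q\in E_0$.
\end{lemma}

\begin{proof}
Let $P(w)=w^e+aw^{e-1}+\cdots$ be the minimal polynomial of $T$ over $E_0(\mathcal H)$. The
minimal polynomial of $\sigma T$ is obtained by applying $\sigma$ to the coefficients, and it
also equals $P(w-\rho b)$. So $F=-a/e\in E_0(\mathcal H)$ satisfies $\sigma F-F=\rho b$.

Call an $E_0$-subspace of $E$ a module if it is stable under $\sigma$ and $\sigma^{-1}$. The
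ring $\mathcal B=E_0[\mathcal H]$ is the sum of the one-dimensional modules $E_0H$. Hence it is
a semisimple module, and all its simple submodules are one-dimensional. The set
$\{D\in\mathcal B:DF\in\mathcal B\}$ is a non-zero submodule, because
$\sigma^{\pm1}F-F\in\mathcal B$. It therefore contains some $D\ne0$ with $\sigma D/D\in E_0$.

The module $D^{-1}\mathcal B$ is the sum of the modules $E_0H/D$, so it too is semisimple. It
contains $F$ and the submodule $E_0b$. Thus there is a projection of $D^{-1}\mathcal B$ onto
$E_0b$ that commutes with $\sigma$. The image $Qb$ of $F$ has the required property.
\end{proof}

\begin{theorem}[No closed form on a set of positive density]\label{thm:closed}
Let $p\in\CC\setminus\{0,1\}$ and $0<\alpha<1$, with $(p,\alpha)\ne(\frac12,\frac12)$. Let
$k_N=\alpha N+O(1)$ be integers, and let $C_0,\dots,C_e$ be closed forms. Then the set of $N$
for which
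\[
  \sum_{i=0}^{e}C_i(N,k_N)\,T(N,k_N)^i=0,
\]
while some $C_i(N,k_N)$ is non-zero, has density zero.
\end{theorem}

\begin{proof}
Call a set of positive integers \emph{large} if it has positive upper density. In any finite
partition of a large set, some part is large. Suppose the theorem fails. After lowering $e$ if
necessary, the relation holds on a large set $S_0$ on which $C_e(N,k_N)\ne0$. Let $d$ be a
common denominator of all the slopes $a_i,a_i'$ that occur. We may assume that $(N,k_N)$ is
constant modulo $d$ on $S_0$.

\emph{A prime ideal.} Consider functions of $(N,k)\in\Z^2$ defined for $N$ large and $k/N$ near
$\alpha$, and identify two functions that agree on such a region. Let $\mathcal R$ be the ring
generated by
\begin{itemize}
\item $\CC[N,k]$ and the reciprocals of all forms $aN+a'k+\gamma$ with $a,a'\in\Q$,
$a+a'\alpha>0$ and $\gamma\in\CC$;
\item the mass $b=b(k;N,p)$, the terms occurring in $C_0,\dots,C_e$, and the reciprocals of all
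these;
\item the tail $T=T(N,k)$.
\end{itemize}
This ring is finitely generated over a localisation of $\CC[N,k]$, so it is Noetherian.

For a large set $S$, let $\mathcal I(S)$ be the ideal of those $f\in\mathcal R$ with
$f(N,k_N)=0$ for all but finitely many $N\in S$. Among the large subsets of $S_0$, choose $S$
so that $\mathcal I=\mathcal I(S)$ is maximal. Then $\mathcal I(S')=\mathcal I$ for every large
$S'\subset S$. If $fg\in\mathcal I$, one of $f,g$ vanishes on a large subset of $S$, and hence
lies in $\mathcal I$. So $\mathcal I$ is prime.

\emph{A shift that preserves it.} Let $L\ge1$. The translates $S,S-L,S-2L,\dots$ all have the
same positive density along a suitable sequence of initial intervals, so two of them have large
intersection. Hence $S\cap(S-n)$ is large for some $n\ge L$. On a large subset $S'$ of this
intersection, $k_{N+n}-k_N$ has a constant value $n'=\alpha n+O(1)$. If $L$ is large enough,
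then $0<n'<n$, and also $n'\ne n/2$ when $p=\frac12$.

Put $v=(n,n')$, which lies in $d\Z^2$, and let $\sigma$ be translation by $v$. By
\eqref{eq:shift} and the functional equation of $\Gamma$, it is an automorphism of
$\mathcal R$. We have $f\in\mathcal I(S'+n)$ exactly when $\sigma f\in\mathcal I(S')$. Both
ideals equal $\mathcal I$, so $\sigma\mathcal I=\mathcal I$.

Thus $\sigma$ acts on the fraction field $E$ of $\mathcal R/\mathcal I$. Let $E_0$ be the
subfield generated by the image of $\CC[N,k]$, and let $\mathcal H$ be generated by the images
of $b$ and of the chosen terms. Since $C_e\notin\mathcal I$, the image of $T$ is algebraic over
$E_0(\mathcal H)$. Lemma~\ref{lem:ostrowski} gives $Q=Q_1/Q_2$, with $Q_1,Q_2\in\CC[N,k]$ and
$Q_2\notin\mathcal I$, such that
\begin{equation}\label{eq:gosper}
  \beta_v\,\sigma Q-Q=\rho_v\qquad\text{in }E_0 .
\end{equation}

\emph{Restriction to a line.} With denominators cleared, \eqref{eq:gosper} says that a certain
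polynomial lies in $\mathfrak p=\mathcal I\cap\CC[N,k]$. This ideal is finitely generated and
does not contain $Q_2$. So there is a point $x_0=(N,k_N)$, $N\in S$, at which all of
$\mathfrak p$ vanishes and $Q_2$ does not. Since $\sigma\mathfrak p=\mathfrak p$, all of
$\mathfrak p$ vanishes at $x_0+tv$ for every $t\in\Z$.

For large $t$, neither $Q_2$ nor the denominators of $\beta_v,\rho_v$ vanish at $x_0+tv$. Hence
\eqref{eq:gosper} holds at these points. By \eqref{eq:shift}, $T-Qb$ takes a constant value $c$
on them. They are thus non-trivial solutions for $\Phi=Q_2w-Q_1u-cQ_2$. By the choice of $v$,
this contradicts Theorem~\ref{thm:finite}.
\end{proof}

\begin{remark}[Relation to earlier work]\label{rem:closed-lit}
For $z\ne0,-1$ and $p=z/(1+z)$,
\[
  \sum_{i\ge k}\binom Niz^i=\tfrac12(1+z)^N\bigl(1+T(N,k)\bigr).
\]
So for such $z$, the sum with $k=\alpha N+O(1)$ is algebraic over closed forms on a set of
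positive upper density if and only if $z=1$ and $\alpha=\frac12$.

Petkov\v sek and Wilf \cite{petkovsek_wilf} determined the integers $a,c,d$ for which
$\sum_{i=cn}^{dn}\binom{an}i$ is a linear combination of hypergeometric terms in $n$. They
allow two cuts, which we do not. For one cut, Theorem~\ref{thm:closed} extends their conclusion
to complex weights, irrational slopes, non-linear relations and sets of positive density. For
one given rational slope and one given $p$, the solvability of \eqref{eq:gosper} on a line can
be decided by Gosper's algorithm \cite{gosper}. Theorem~\ref{thm:finite} treats all these cases
at once. It also applies to sparse sets of $N$, on which a formula need not produce any
difference equation.

The passage from the failure of telescoping to algebraic independence is the subject of
\cite{schneider}, which builds on Karr \cite{karr}. The use of the Noetherian property to turn
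positive density into invariance under a shift follows the idea of Bell, Ghioca and Tucker
\cite{bgt}. Congruences of Lucas type were used to prove algebraic independence of power series
by Adamczewski, Bell and Delaygue \cite{abd}. Here they are applied to individual terms of a
sequence.
\end{remark}

\section{Consequences for the odd moments}\label{sec:consequences}

In this section $0<p<1$ again, and the cut is $\nu=\lceil Np\rceil$.

\begin{corollary}\label{cor:moments}
Let $p\ne\frac12$ and let $m\ge3$ be odd.
\begin{enumerate}
\item[(i)] Let $\Phi\in\CC[x,y,u,w]$. For all but finitely many $N$, the equality
$\Phi(N,\nu,\E Y,\E Y^m)=0$ implies that $\Phi(N,\nu,u,w)$ is the zero polynomial.
\item[(ii)] Let $C_0,\dots,C_e$ be closed forms, with $\alpha=p$. Outside a set of $N$ of
density zero, $\sum_iC_i(N,\nu)(\E Y^m)^i=0$ implies that every $C_i(N,\nu)$ is zero.
\end{enumerate}
\end{corollary}

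\begin{proof}
By De~Moivre's identity and \eqref{eq:one}, the pair $(\E Y,\E Y^m)$ is the image of
$(b_N,T_N)$ under a triangular matrix whose entries are polynomials in $N$ and $\nu$. The
diagonal entries $2\nu q$ and $\mu_m$ do not vanish. A non-trivial relation for the moments is
therefore a non-trivial relation for the mass and the tail. Apply Theorems~\ref{thm:finite}
and~\ref{thm:closed}.
\end{proof}

For fixed integers $i,j$ and large $N$, the mass $b(\nu+j;N+i,p)$ is $b_N$ times a rational
function of $N$ and $\nu$. Part (i) thus covers every fixed formula built from neighbouring
masses with rational-function coefficients. Among such formulae, the least number of tails
needed for $\E Y^m$ is zero if $m=1$ or $p=\frac12$, and one in every other case with $m$ odd.

We next allow the number of masses to grow with $N$.

\begin{theorem}[Depth of a ladder without tails]\label{thm:depth}
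Let $m\ge3$ be odd, and let $R\subset\CC$ be a finitely generated ring containing $p$ and
$1/(pq)$. Let $I_N$ be the least $I\ge0$ such that
\[
  \E Y^m=\sum_{i=0}^{I}\lambda_i\,b(\nu;N-i,p)
  \qquad\text{for some }\lambda_0,\dots,\lambda_I\in R .
\]
If $p=\frac12$, then $I_N=0$. If $p\ne\frac12$, then $I_N\sim\min(p,q)\,N$ as $N\to\infty$.
\end{theorem}

\begin{proof}
The case $p=\frac12$ follows from \eqref{eq:one}. Let $p\ne\frac12$.

\emph{Upper bound.} The mass $b(\nu;N-i,p)$ is $\binom{N-i}\nu$ times a unit of $R$. At
$i=N-\nu$ this binomial coefficient is $1$. If $\nu<N-\nu$, we can use instead the finite
difference
\[
  \sum_{i=0}^{\nu}(-1)^i\binom\nu i\binom{N-i}\nu=1 .
\]
So the masses with $i\le\min(\nu,N-\nu)$ generate the unit ideal of $R$. As
$\E Y^m\in\Z[p]\subset R$, we get $I_N\le\min(\nu,N-\nu)$.

\emph{Lower bound.} Put $M=\max(p,q)$. Suppose that, for some $\varepsilon>0$, we have
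$I_N\le(1-M-2\varepsilon)N$ for infinitely many $N$. For large such $N$, take a prime
$\ell\in\bigl((M+\varepsilon)N,(M+2\varepsilon)N\bigr)$. Then
\[
  \max(\nu,N-\nu)<\ell\le N-I_N ,
\]
so $\ell$ divides $\binom{N-i}\nu$ for all $0\le i\le I_N$. Hence $\E Y$ and $\E Y^m$ lie in
$\ell R$, and by \eqref{eq:one} so does $\mu_mT_N$. Lemma~\ref{lem:congruence}, with $j=1$ and
$i=0$, gives $T_N\equiv(p-q)^\ell$. Thus $(p-q)\mu_m\in\mathfrak a_\ell$ for all these primes.
Lemma~\ref{lem:special} now gives $(p-q)\mu_m=0$ for some $N$, contrary to
Proposition~\ref{prop:one}.
\end{proof}

Finally we ask only for an approximate formula. Let $p=r/s$ and restrict $N$ to a residue class
modulo $s$, so that $\nu-Np$ is constant. By \cite[Cor.\ 6.1]{elezovic}, $N^{-m/2}\,\E Y^m$
then has a complete asymptotic expansion in powers of $N^{-1}$ for every odd $m$. Since
$\E Y\sim\sqrt{2Npq/\pi}$, the ratio $\E Y^m/\E Y$ has a complete expansion in descending
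integer powers of $N$.

\begin{theorem}[Accuracy of approximate formulae]\label{thm:accuracy}
Let $p=r/s\ne\frac12$, let $m\ge3$ be odd, and let $N$ run through a residue class modulo $s$.
There is a constant $C=C(r,s,m)$ with the following property. For each $K\ge0$, every
$Q\in\CC(N)$ with denominator of degree at most $K$ satisfies
\[
  \Bigl|\frac{\E Y^m}{\E Y}-Q(N)\Bigr|\ge N^{-2K-C}\qquad\text{for all large }N,
\]
and for some such $Q$ the left side is $O(N^{-2K+C})$.
\end{theorem}

\begin{proof}
Put $F(N)=\E Y^m/\E Y$ and $Z(N)=\mu_m/\E Y$, so that $F=g_m+ZT_N$. By \eqref{eq:shift} with
$v=(s,r)$, for large $N$,
\[
  F(N+s)=A(N)F(N)+B(N),\qquad A(N)=\frac{Z(N+s)}{Z(N)}\to1,
\]
where $A$ and $B$ are rational functions. Let $C_0$ be the degree of a common denominator of
$A$ and $B$.

No rational function $Q$ satisfies this recurrence. Otherwise $(F-Q)/Z$ would eventually be a
constant $c$, and the relation $\E Y^m=Q\,\E Y+c\mu_m$ would contradict
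Corollary~\ref{cor:moments}(i).

Let $Q$ have denominator of degree $K'\le K$. Then $Q(N+s)-A(N)Q(N)-B(N)$ is a non-zero
rational function with denominator of degree at most $2K'+C_0$. It is therefore not
$o(N^{-2K'-C_0})$, and neither is $F-Q$. As $F-Q$ has a complete expansion,
\begin{equation}\label{eq:order}
  F-Q\sim cN^{-\omega}\qquad\text{with }c\ne0\text{ and }\omega\le2K'+C_0 .
\end{equation}
This proves the lower bound with $C=C_0+1$.

For the upper bound we use a Pad\'e approximant. Choose a polynomial $Q_2\ne0$, of degree
$K'\le K$, such that the coefficients of $N^{-1},\dots,N^{-K}$ in the expansion of $Q_2F$
vanish. These are $K$ linear conditions on $K+1$ unknowns. Let $Q_1$ be the polynomial part of
that expansion, and put $Q=Q_1/Q_2$. Then $\omega\ge K+K'+1$. Comparison with \eqref{eq:order}
gives $K'\ge K+1-C_0$, and hence $\omega\ge2K+2-C_0$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

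In \cite{elezovic} the factor $q-p$ comes from a parity property of one particular reduction.
Lemma~\ref{lem:congruence} shows that the same factor governs every reduction. The primes in
$(\max(\nu,N-\nu),N]$ divide the central mass, and modulo each of them the central tail is
$(p-q)^\ell$. The obstruction from these primes disappears only for the fair coin.

We leave three questions open. We do not know the true order of the error term $O(N^{2/3})$ in
Theorem~\ref{thm:size}. We do not know whether the exceptional set in Theorem~\ref{thm:closed}
is always finite, as it is in Corollary~\ref{cor:moments}(i). And Theorem~\ref{thm:accuracy} is
restricted to rational $p$. For irrational $p$ the approximants depend on both $N$ and
$\nu-Np$, and the best order for a given degree may be different.

\end{document}
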